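# Necessary and sufficient conditions for autonomous convex inclusions of elliptic type to be solvable for all Dirichlet data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the multivalued mappings $F$ on $\mathbb R^n$ with convex graph for which the inclusion $\Delta u\in F(u)$, in a bounded Lipschitz domain, has a classical solution for all continuous Dirichlet data. With $\lambda_k$ the Dirichlet eigenvalues, this happens if and only if $F$ has nonempty values, $F+\lambda_1$ is surjective, and no $F+\lambda_k$ has its image between two parallel hyperplanes. No growth, monotonicity or interior point hypothesis is needed. For convex $F$ with nonempty values we also find the exact number of solvability conditions on the data, and give these conditions explicitly when their number is finite. Corresponding criteria are proved for the five-point scheme on a square, for bounded perturbations with closed graph and convex values, and for smooth second order elliptic operators in smooth domains. In contrast, the class of convex inclusions solvable with zero data determines a bounded plane Lipschitz domain up to congruence.

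*Keywords:* Discrete and differential inclusions; Dirichlet problem; Convex mapping; Resonance; Fredholm alternative; Isospectral domains

## 1. Introduction

This paper concerns the existence of feasible solutions for discrete and differential inclusions of elliptic type. Mahmudov [17] derived optimality conditions for problems constrained by such inclusions. When the right-hand side does not depend on $x$, the constraint is

$$\Delta u\in F(u)\ \text{ in } R,\qquad u=\beta\ \text{ on }\partial R,$$

or its five-point approximation. In the convex case $F$ is any mapping on $\mathbb R^n$ with convex graph. This class contains the linear control systems with convex control sets, and all systems $\Delta u_i\ge f_i(u)$ with convex $f_i$.

In [17] a feasible solution is taken to exist. For the discrete problem this is supported by counting unknowns, but a linear mapping at resonance shows that counting is not enough. We ask for which convex $F$ there is a solution for every $\beta$, and how many conditions $\beta$ must satisfy otherwise. The paper has six parts.

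In Section 2 we attach to $F$ a family of subspaces of $\mathbb R^n$, called resonance spaces, prove three lemmas and state the problems. Two of the tools are classical: averaging a convex relation against the first eigenfunction, as in Kaplan [12], and the finite codimension argument of control theory [16].

In Section 3 we treat the five-point scheme. In the resulting criterion the first eigenvalue detects one-sided linear bounds on $F$, while the higher eigenvalues detect only two-sided bounds. The nearest analogues are the eigenvalue tests for controllability of ordinary systems, due to Brammer [7] and, for convex processes, to Aubin, Frankowska and Olech [4].

In Section 4 we show that the criterion passes from the square to all fine grids for the quasisuperlinear mappings of [17]. For general convex mappings it need not.

Section 5 contains the main results. For convex $F$ with nonempty values, the number of solvability conditions is the sum of the dimensions of the resonance spaces over the Dirichlet spectrum. When this number is finite, the conditions are explicit inequalities, which decide solvability except in borderline cases of equality. The criterion for all data follows, and it extends to bounded perturbations with closed graph and convex values.

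For linear $F$ these statements reduce to the Fredholm alternative. For scalar equations the closest results are those of Landesman and Lazer [15], Ambrosetti and Prodi [1], Kazdan and Warner [13], and Berestycki and Lions [5]. For systems with a resonant linear part see [14]. The existence theorems for inclusions of Beyn and Rieger [6] and Rieger and Weth [19] do not need a convex graph, but they require a one-sided Lipschitz constant below the first eigenvalue. We know of no earlier necessary and sufficient condition for arbitrary convex mappings, where neither growth bounds nor a comparison principle are available.

Our criterion depends on the domain only through its spectrum. Section 5 also shows that this fails for a single boundary function: in the plane, solvability with zero data determines the domain up to congruence. The proof uses the first two exit time moments of the domain. Integrals of such moments were studied as geometric invariants in [18].

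In Section 6 the criterion is extended to smooth second order elliptic operators, whose eigenvalues may be complex.

Except in Theorem 5.2, the mappings are independent of $x$ and the solutions are classical.

## 2. Basic concepts and statement of the problems

For $F:\mathbb R^n\to2^{\mathbb R^n}$ let $\operatorname{gph}F=\{(u,v):v\in F(u)\}$ and $\operatorname{dom}F=\{u:F(u)\ne\emptyset\}$. We call $F$ *convex* if its graph is nonempty and convex; the graph need not be closed. Following [17], we call $F$ *quasisuperlinear* if its graph is the sum of a compact convex set and a closed convex cone, and we put

$$H(u^*,v^*)=\inf\{\langle u,u^*\rangle-\langle v,v^*\rangle:(u,v)\in\operatorname{gph}F\}.$$

We write $\operatorname{im}(F+\lambda)=\{v+\lambda u:(u,v)\in\operatorname{gph}F\}$. A *slab* is a set $\{y:|\langle q,y\rangle|\le c\}$ with $q\neq0$. From now on $F$ is convex.

**Definition 2.1.** Fix a real number $\lambda_1$, which will be the first eigenvalue of the operator under study. For real $\lambda$, the *resonance space* $W(\lambda)$ consists of those $q\in\mathbb R^n$ for which there are $q_1\in\mathbb R^n$ and $c\in\mathbb R$ such that

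$$|\langle q,v+\lambda u\rangle|\le\langle q_1,v+\lambda_1u\rangle+c\qquad\text{for all }(u,v)\in\operatorname{gph}F.\tag{2.1}$$

Clearly $W(\lambda)$ is a linear subspace.

**Lemma 2.1.** (a) *Every vector $q_1$ occurring in (2.1) belongs to $W(\lambda_1)$. We have $W(\lambda_1)=\{0\}$ if and only if $\operatorname{im}(F+\lambda_1)=\mathbb R^n$. In that case $W(\lambda)=\{0\}$ if and only if $\operatorname{im}(F+\lambda)$ lies in no slab.*

(b) *Either the spaces $W(\lambda)$, $\lambda\in\mathbb R$, are linearly independent, or all of them are nonzero.*

**Proof.** (a) If $\ell=\langle q_1,v+\lambda_1u\rangle\ge-c$ on the graph, then $|\ell|\le\ell+2|c|$, so $q_1\in W(\lambda_1)$. A proper convex subset of $\mathbb R^n$ lies in a half-space. Hence $W(\lambda_1)\ne\{0\}$ if $F+\lambda_1$ is not surjective. If it is surjective, (2.1) forces $q_1=0$, which gives the remaining assertions.

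(b) Suppose that $y_1+\dots+y_m=0$, where $0\ne y_i\in W(t_i)$, the $t_i$ are distinct, and $m\ge2$ is minimal. By minimality, every linear relation among the $y_i$ has equal coefficients. For $\lambda\notin\{t_i\}$ the vector $q=\sum y_i/(t_i-\lambda)$ is therefore nonzero. Moreover,

$$\langle q,v+\lambda u\rangle=\sum_i\frac{\langle y_i,v+t_iu\rangle}{t_i-\lambda},$$

so $q\in W(\lambda)$. □

The next two lemmas serve for all our problems. Let $\Omega\subset\mathbb R^d$ be compact, and let $G$ be a bounded linear operator on $C(\Omega)$, acting componentwise on $X=C(\Omega;\mathbb R^n)$. A function on $\Omega$ is *smooth* if it extends to a $C^\infty$ function on $\mathbb R^d$.

By a *pair* we mean $(u,v)\in X\times X$ with $v(x)\in F(u(x))$ for all $x$. It *represents* the function $u+Gv$. Let $\mathcal D$ be the convex set of functions represented by smooth pairs. For $\mu\in X^*$ and scalar $\eta$, define $\mu[\eta]\in\mathbb R^n$ by $\langle\mu[\eta],a\rangle=\mu(a\eta)$.

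**Lemma 2.2.** *Let $\mu\in X^*$ be bounded below on $\mathcal D$. Then for every continuous $\eta\ge0$ the linear form*

$$\langle\mu[\eta],u\rangle+\langle\mu[G\eta],v\rangle\tag{2.2}$$

*is bounded below on $\operatorname{gph}F$. In particular, if $G\varphi_1=\varphi_1/\lambda_1$, $G\varphi=\varphi/\lambda$ and $|\varphi|\le c\varphi_1$, then $\mu[\varphi]\in W(\lambda)$.*

**Proof.** We may assume $0\le\eta\le1$. Fix $(u_0,v_0)\in\operatorname{gph}F$. For any point $(u,v)$ of the graph, the pair $(1-\eta)(u_0,v_0)+\eta(u,v)$ is a uniform limit of smooth pairs. Therefore

$$\mu(u_0+Gv_0)+\langle\mu[\eta],u-u_0\rangle+\langle\mu[G\eta],v-v_0\rangle\ge\inf_{\mathcal D}\mu,$$

which proves the first assertion. Applying it to $\eta=c\varphi_1\pm\varphi$ gives (2.1) with $q=\mu[\varphi]/\lambda$ and $q_1=c\mu[\varphi_1]/\lambda_1$. □

**Lemma 2.3.** *Let $\operatorname{dom}F=\mathbb R^n$ and let $G$ be compact.*

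(a) *Let $U$ be interior to $\overline{\mathcal D}$ relative to the closed affine hull of $\mathcal D$. Then $U$ is represented by a pair for which $v-Au$ is smooth, where $A$ is a constant matrix.*

(b) *If $\overline{\mathcal D}=X$, then a pair representing $U$ can be chosen to depend continuously on $U\in X$.*

**Proof.** Choose values of $F$ at the vertices of a simplex containing the unit ball, and interpolate affinely. This gives $A$ and $b$ with $Au+b\in F(u)$ for $|u|\le1$.

The operator $I+GA$ is Fredholm. Its range $Y$ is closed and of finite codimension, and it has a bounded right inverse $T:Y\to X$. For small $y\in Y$,

$$\text{the pair }(Ty,\,ATy+b)\text{ represents }Gb+y.\tag{2.3}$$

Approximating $Ty$ by smooth functions, we see that $Gb+y\in\overline{\mathcal D}$. Thus the direction space of the closed affine hull has the form $Y\oplus E$ with $\dim E<\infty$.

(a) Choose $\varepsilon\in(0,1)$ so that $U_1=(U-\varepsilon Gb)/(1-\varepsilon)$ is still a relative interior point. Take a small full-dimensional simplex in $U_1+E$ with barycenter $U_1$. Replace its vertices by points of $\mathcal D$ so close to them that their projections to $U_1+E$ along $Y$ still span a simplex containing $U_1$. A convex combination of these points is an element $U_2\in\mathcal D$ for which $U_1-U_2$ lies in $Y$ and is as small as we wish. Now

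$$U=(1-\varepsilon)U_2+\varepsilon(Gb+y),\qquad y=\frac{1-\varepsilon}{\varepsilon}(U_1-U_2).$$

The corresponding combination of a smooth pair for $U_2$ with the pair (2.3) has the required properties.

(b) By (a), every element of $X=Y\oplus E$ is represented. Near a given $U$ write

$$U+y+e=\tfrac12(Gb+2y)+\tfrac12(2U-Gb+2e),\qquad y\in Y,\ e\in E.$$

Represent $Gb+2y$ by (2.3). Represent $2U-Gb+2e$ by affine interpolation of pairs chosen at the vertices of a simplex in $2U-Gb+E$ with barycenter $2U-Gb$. This gives a continuous choice near $U$. Since the pairs representing a given function form a convex set, a partition of unity on $X$ joins the local choices. □

We now state the problems. Let $1/\delta$ and $1/h$ be integers greater than one. On the grid with steps $\delta,h$ in the unit square, let $\Delta_{\delta h}$ be the five-point Laplacian. Sections 3 and 4 concern the problem

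$$\Delta_{\delta h}u\in F(u)\ \text{ at interior nodes},\qquad u=\beta\ \text{ at boundary nodes}.\tag{$D_A$}$$

In Section 5, $R\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with Lipschitz boundary $B$, and we study

$$\Delta u(x)\in F(u(x)),\ x\in R,\qquad u=\beta\ \text{ on }B.\tag{$D_C$}$$

A function $\beta\in C(B;\mathbb R^n)$ is *admissible* if $(D_C)$ has a solution in $C^2(R)\cap C(\bar R)$. The problem $(D_M)$ of Section 6 is obtained by replacing $\Delta$ with a general elliptic operator.

**Condition (S).** We say that $F$ satisfies (S) for a list of eigenvalues with least element $\lambda_1$ if

1. $\operatorname{im}(F+\lambda_1)=\mathbb R^n$;
2. for every other eigenvalue $\lambda$ in the list, $\operatorname{im}(F+\lambda)$ lies in no slab.

By Lemma 2.1, (S) holds exactly when $W(\lambda)=\{0\}$ for every $\lambda$ in the list.

## 3. Necessary and sufficient conditions for solvability of the discrete inclusion

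With zero boundary values, the eigenfunctions and eigenvalues of $-\Delta_{\delta h}$ are

$$\varphi_{jk}=\sin j\pi x_1\,\sin k\pi x_2,\qquad\lambda_{jk}=\frac4{\delta^2}\sin^2\frac{j\pi\delta}2+\frac4{h^2}\sin^2\frac{k\pi h}2,$$

where $1\le j<1/\delta$ and $1\le k<1/h$.

**Theorem 3.1.** *Let $F$ be convex. Problem $(D_A)$ has a solution for every $\beta$ if and only if $F$ satisfies (S) for the numbers $\lambda_{jk}$.*

**Proof.** Let $\Omega$ be the set of interior nodes and let $G$ be the inverse of $-\Delta_{\delta h}$ with zero boundary values. Problem $(D_A)$ is solvable exactly when the discrete harmonic extension of $\beta$ belongs to $\mathcal D$.

Assume (S). If $\mu$ is bounded below on $\mathcal D$, then Lemma 2.2 gives $\mu[\varphi_{jk}]=0$ for all $j,k$, because $\varphi_{11}>0$ on $\Omega$. So $\mu=0$. The convex set $\mathcal D$ thus lies in no half-space of the finite-dimensional space $X$, and $\mathcal D=X$.

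Conversely, let $\beta$ equal $a\in\mathbb R^n$ at the node $(0,h)$ and vanish elsewhere. For a solution $u$, summation by parts gives

$$\sum_{\Omega}\varphi_{jk}\,(\Delta_{\delta h}u+\lambda_{jk}u)=\delta^{-2}\varphi_{jk}(\delta,h)\,a.$$

Since $\varphi_{jk}(\delta,h)\ne0$, the right side is an arbitrary vector. Hence $\operatorname{im}(F+\lambda_{jk})$ lies in no slab. For $j=k=1$ the left side is a fixed positive multiple of a point of $\operatorname{im}(F+\lambda_{11})$, so this set is $\mathbb R^n$. □

**Remark 3.1.** Under (S), the multiplier of the cost in the necessary conditions of [17, Theorem 4.3] cannot vanish. Otherwise the adjoint function $u^*$ would give a nonzero functional $\mu=\Delta_{\delta h}u^*$ bounded below on $\mathcal D=X$.

## 4. Approximation of the continuous problem and stability of the criterion

The Dirichlet eigenvalues of the unit square are $\pi^2(j^2+k^2)$, $j,k\ge1$.

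**Theorem 4.1.** *Let $F$ be quasisuperlinear and satisfy (S) for the eigenvalues of the unit square. Then, for all sufficiently small $\delta$ and $h$, problem $(D_A)$ has a solution for every $\beta$.*

**Proof.** Let $K$ be the cone in the decomposition of $\operatorname{gph}F$. The mapping $F+\lambda$ fails to be surjective exactly when $\langle q,v+\lambda u\rangle\ge0$ on $K$ for some unit vector $q$. Such $\lambda$ form a closed set, which does not contain $2\pi^2$. On fine grids it therefore does not contain $\lambda_{11}$.

Let $\Sigma$ be the set of $\lambda$ for which $\operatorname{im}(F+\lambda)$ lies in a slab. By Lemma 2.1 with $\lambda_1=2\pi^2$, it has at most $n$ elements. Since $\lambda_{jk}\ge4(j^2+k^2)$, only a fixed finite set of indices can give $\lambda_{jk}\in\Sigma$. For each of them, $\lambda_{jk}\to\pi^2(j^2+k^2)\notin\Sigma$. Theorem 3.1 completes the proof. □

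**Remark 4.1.** Convexity alone is not enough here. Let $n=1$ and $F(u)=[f(u)-2\pi^2u,\infty)$, where $f(u)=-\ln(1-u)$ for $u\le0$ and $f(u)=e^u-1$ for $u\ge0$. The function $f$ is convex and unbounded below, so (S) holds for the square. But $\lambda_{11}<2\pi^2$, and $f(u)-\varepsilon u$ is bounded below for every $\varepsilon>0$. Thus (S) fails on every grid.

## 5. Solvability conditions for differential inclusions of elliptic type

Let $\Omega=\bar R$, let $G$ be the Dirichlet Green operator of $-\Delta$, and let $U_\beta$ be the harmonic extension of $\beta$. Let $\lambda_1<\lambda_2\le\cdots$ be the eigenvalues, with orthonormal eigenfunctions $\varphi_k$ and $\varphi_1>0$.

We use the following standard facts. The operator $G:L^\infty(R)\to C(\bar R)$ is compact and takes weak\* convergent sequences to uniformly convergent ones. The $\varphi_k$ span a dense subspace of the continuous functions vanishing on $B$. Finally, the Dirichlet heat kernel of a bounded Lipschitz domain is at most $C_t\varphi_1(x)\varphi_1(y)$ at time $t>0$ [8], and consequently

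$$|\varphi_k|\le c_k\varphi_1.\tag{5.1}$$

Integrals are over $R$ unless otherwise indicated.

**Lemma 5.1.** *Let $\varphi$ be an eigenfunction with eigenvalue $\lambda$.*

(a) *Let the scalar function $w\in C^2(R)\cap C(\bar R)$ have boundary values $\gamma$, and let $\Delta w$ be bounded below. Then $\varphi\Delta w$ is integrable and*

$$\int\varphi\,(\Delta w+\lambda w)\,dx=\lambda\int\varphi\,U_\gamma\,dx.\tag{5.2}$$

(b) *The right side of (5.2) is nonzero for some $\gamma\in C(B)$.*

**Proof.** (a) If $\Delta w\ge-c$, then $U_\gamma-w+cG1$ is superharmonic, continuous on $\bar R$, and zero on $B$. By the Riesz decomposition theorem [2], it is the Green potential of $\Delta w+c\ge0$. Integration against $\varphi_1$ shows that $\varphi_1\Delta w$ is integrable. By (5.1) we may then integrate against $\varphi$ and use Fubini's theorem, which gives (5.2).

(b) Suppose not, and apply (a) to $\cos\langle\xi,x\rangle$ and $\sin\langle\xi,x\rangle$. The Fourier transform of $\varphi$, extended by zero, then vanishes for $|\xi|^2\ne\lambda$. So $\varphi=0$, a contradiction. □

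**Lemma 5.2.** *If $\operatorname{dom}F=\mathbb R^n$ and the measure $\mu\in X^*$ is bounded below on $\mathcal D$, then its restriction to $B$ is zero.*

**Proof.** Fix $v_0\in F(0)$ and let $u$ be any smooth function. An affine selection of $F$ on a large simplex completes $u$ to a smooth pair $(u,v)$. Take smooth $\eta_j$ with values in $[0,1]$, equal to $1$ on $B$ and tending to $0$ pointwise in $R$. The pairs $(\eta_ju,\ v_0+\eta_j(v-v_0))$ give in the limit

$$\int_B\langle u,d\mu\rangle+\mu(Gv_0)\ge\inf_{\mathcal D}\mu.$$

The first term is linear in $u$, so it vanishes for all $u$. □

Put

$$P=\operatorname{span}\{q\varphi_k:\ q\in W(\lambda_k),\ k\ge1\},\qquad\kappa=\dim P=\sum_{k\ge1}\dim W(\lambda_k).$$

For $p\in P$ define

$$[\beta,p]=\int\langle U_\beta,\Delta p\rangle\,dx,\qquad\mathcal H(p)=\int H(\Delta p,p)\,dx\in[-\infty,\infty).$$

In a smooth domain, $[\beta,p]$ is the boundary integral of $\beta$ against the outer normal derivative of $p$.

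**Theorem 5.1.** *Let $F$ be convex with $\operatorname{dom}F=\mathbb R^n$.*

(a) *Every admissible $\beta$ satisfies*

$$[\beta,p]\ge\mathcal H(p)\qquad\text{for all }p\in P.\tag{5.3}$$

(b) *Let $\kappa<\infty$. Suppose that (5.3) holds, with strict inequality whenever $\mathcal H(p)+\mathcal H(-p)<0$. Then $(D_C)$ has a solution in $C^\infty(R)\cap C(\bar R)$.*

(c) *If $\kappa<\infty$, the least codimension of an affine subspace of $C(B;\mathbb R^n)$ consisting of admissible data is exactly $\kappa$. If $\kappa=\infty$, there is no such subspace of finite codimension.*

**Proof.** (a) Let $u$ be a solution, and let $q\in W(\lambda_k)$ and $q_1$ satisfy (2.1). Since $u$ is bounded, both functions $\langle q_1\pm q,u\rangle$ have Laplacians bounded below. Apply (5.2) to them with $\varphi=\varphi_k$ and subtract. For $p=q\varphi_k$ this gives

$$[\beta,p]=\int\big(\langle u,\Delta p\rangle-\langle\Delta u,p\rangle\big)\,dx.$$

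By linearity the identity holds for all $p\in P$. Its integrand is at least $H(\Delta p,p)$.

(b) Define $\Pi:X\to P^*$ by $(\Pi U)(p)=\int\langle U,\Delta p\rangle\,dx$, and let $Z$ be the closure of $\Pi\mathcal D$. For a pair,

$$\Pi(u+Gv)(p)=\int\big(\langle u,\Delta p\rangle-\langle v,p\rangle\big)\,dx.$$

The infimum of this expression over smooth pairs is $\mathcal H(p)$. Indeed, take a dense sequence $(u_j,v_j)$ in the graph and put $\ell_j=\langle u_j,\Delta p\rangle-\langle v_j,p\rangle$. A smooth partition of unity gives a pair whose integrand is uniformly as close as we wish to $\min_{j\le m}\ell_j$. These minima decrease to $H(\Delta p,p)$, and monotone convergence applies.

By the description of a relative interior through the support function [20, Theorem 13.1], the hypothesis of (b) says exactly that $\Pi U_\beta\in\operatorname{ri}Z$.

Now let $\mu\in X^*$ be bounded below on $\mathcal D$. By Lemma 2.2 and (5.1), $\mu[\varphi_k]\in W(\lambda_k)$ for all $k$. Since $\kappa<\infty$, the sum

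$$p=-\sum_k\lambda_k^{-1}\mu[\varphi_k]\varphi_k$$

is finite and belongs to $P$. The measure $\mu-\Delta p\,dx$ annihilates all eigenfunctions, so it vanishes in $R$. By Lemma 5.2 it vanishes on $B$ too. Thus $\mu(U)=(\Pi U)(p)$ for all $U$.

The separation theorem now gives $\overline{\mathcal D}=\Pi^{-1}(Z)$. Hence $U_\beta$ is a relative interior point of $\overline{\mathcal D}$. Lemma 2.3(a) supplies a pair with $u+Gv=U_\beta$ and $v-Au$ smooth. Then $u=\beta$ on $B$ and $\Delta u=v$ in distributions. Since $\Delta u-Au$ is smooth, $u\in C^\infty(R)$.

(c) Let $N=\{\gamma:[\gamma,p]=0\text{ for all }p\in P\}$. We first show that $\operatorname{codim}N=\kappa$.

Suppose that $\kappa<\infty$. The resonance spaces are then independent by Lemma 2.1(b). Let $p\in P$ satisfy $[\gamma,p]=0$ for all $\gamma$. Fix an eigenvalue $\lambda$ and a vector $a$ orthogonal to all $W(\lambda')$ with $\lambda'\ne\lambda$. The scalar function $\langle a,p\rangle$ lies in the $\lambda$-eigenspace and is orthogonal to all harmonic extensions. By Lemma 5.1(b) it is zero. Such vectors $a$ separate the points of $W(\lambda)$, so the $\lambda$-component of $p$ vanishes. Hence $p=0$. The map $\beta\mapsto\Pi U_\beta$ is therefore onto $P^*$, and its kernel $N$ has codimension $\kappa$.

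Suppose that $\kappa=\infty$. By Lemma 2.1(b) we can choose $0\ne y_k\in W(\lambda_k)$ for every $k$. If $N$ had finite codimension, there would be a nonzero scalar $\gamma\in C(B)$ with $a\gamma\in N$ for all $a\in\mathbb R^n$. The equations $[y_k\gamma,y_k\varphi_k]=0$ would make $U_\gamma$ orthogonal to all $\varphi_k$, which is impossible.

Next we show that every line of admissible data has its direction in $N$. Let $q\in W(\lambda_k)$, $q_1$ and $c$ satisfy (2.1), and put $p_\pm=\pm q\varphi_k-c_kq_1\varphi_1$. These functions lie in $P$ by Lemma 2.1(a). On the graph, (2.1) and (5.1) give

$$\langle u,\Delta p_\pm\rangle-\langle v,p_\pm\rangle=c_k\varphi_1\langle q_1,v+\lambda_1u\rangle\mp\varphi_k\langle q,v+\lambda_ku\rangle\ge-c\,c_k\varphi_1.$$

So $\mathcal H(p_\pm)>-\infty$. If $\beta+t\gamma$ is admissible for all real $t$, then (a) forces $[\gamma,p_\pm]=0$. Hence $[\gamma,q\varphi_k]=0$, and $\gamma\in N$.

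Every affine subspace of admissible data therefore has codimension at least $\kappa$. If $\kappa<\infty$, choose $\beta$ with $\Pi U_\beta\in\operatorname{ri}Z$. By (b), all of $\beta+N$ is admissible. □

**Corollary 5.1.** *Let $F$ be convex. Problem $(D_C)$ has a classical solution for every continuous $\beta$ if and only if $\operatorname{dom}F=\mathbb R^n$ and $F$ satisfies (S) for the Dirichlet eigenvalues of $R$.*

**Proof.** If all constant data are admissible, then the convex set $\operatorname{dom}F$ is dense and hence equals $\mathbb R^n$. By Theorem 5.1(c) it remains to note that (S) means $\kappa=0$. □

We pass to nonconvex mappings. By a *strong solution* we mean $u\in C(\bar R;\mathbb R^n)$ with $\Delta u\in L^\infty$ that satisfies the inclusion almost everywhere. Let $\mathbb B$ be the closed unit ball.

**Theorem 5.2.** *Let $\Phi:\mathbb R^n\times\bar R\to2^{\mathbb R^n}$ have closed graph and convex values. Suppose that there are a convex $F$ with $\operatorname{dom}F=\mathbb R^n$ and a constant $M$ such that*

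$$\Phi(u,x)\subset F(u)+M\mathbb B,\qquad F(u)\subset\Phi(u,x)+M\mathbb B$$

*for all $u,x$. Then the problem $\Delta u\in\Phi(u,x)$, $u|_B=\beta$, has a strong solution for every continuous $\beta$ if and only if $F$ satisfies (S).*

**Proof.** A strong solution satisfies $u+G\Delta u=U_\beta$, so (5.2) holds componentwise. By Lemma 5.1(b), its right side takes every value in $\mathbb R^n$ as $\beta$ varies. This is impossible if $\operatorname{im}(F+\lambda_1)+M\mathbb B$ lies in a half-space, or if some $\operatorname{im}(F+\lambda_k)+M\mathbb B$ lies in a slab. Hence (S) is necessary.

Assume (S). The proof of Theorem 5.1(b) gives $\overline{\mathcal D}=X$. Let $Q$ be the closed ball of radius $M$ in $L^\infty(R;\mathbb R^n)$, which is compact and metrizable in the weak\* topology. For $f\in Q$, let $(u_f,v_f)$ be the pair assigned to $U_\beta-Gf$ by Lemma 2.3(b). It depends continuously on $f$. Put

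$$S_f(x)=\big(\Phi(u_f(x),x)-v_f(x)\big)\cap M\mathbb B.$$

These sets are nonempty, compact and convex, and they depend upper semicontinuously on $(f,x)$. Thus the set $\Psi(f)\subset Q$ of measurable selections of $S_f$ is nonempty and convex.

Let $f_j\to f$ and $g_j\to g$ in $Q$, with $g_j\in\Psi(f_j)$. Then $\operatorname{dist}(g_j(x),S_f(x))\to0$ almost everywhere, and Mazur's lemma gives $g\in\Psi(f)$. So $\Psi$ has closed graph. By the Kakutani–Glicksberg theorem [10] it has a fixed point $f$. Then $u_f+G(v_f+f)=U_\beta$, and $u_f$ is a strong solution. □

By Corollary 5.1, isospectral domains have the same class of convex inclusions solvable for all data. Noncongruent isospectral polygons exist [11], so the next theorem rules out a spectral criterion for prescribed data.

**Theorem 5.3.** *Let $R$ and $R'$ be bounded Lipschitz domains in the plane. Suppose that, for every closed convex $F$ on $\mathbb R^7$ with nonempty values, problem $(D_C)$ with $\beta=0$ is solvable in $R$ if and only if it is solvable in $R'$. Then $R$ and $R'$ are congruent.*

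**Proof.** Primes on functions and measures defined on a domain refer to $R'$. All boundary values below are zero, and unused components satisfy $\Delta u_j=0$.

Let $\nu$ be the probability measure proportional to $\varphi_1\,dx$. For $f\in C(\bar R)\cap C^\infty(R)$,

$$\Delta w+\lambda_1w\ge f\ \text{ is solvable if and only if }\int f\,d\nu\le0.\tag{5.4}$$

Necessity follows from (5.2). For sufficiency, solve $\Delta w+\lambda_1w=f-\int f\,d\nu$ by the Fredholm alternative.

The inequality $\Delta w+\lambda w\ge1$ is solvable for $\lambda<\lambda_1$, and by (5.4) it is not solvable for $\lambda=\lambda_1$. So the two domains have the same first eigenvalue.

*Step 1: a joint distribution.* Let $\tau=(\tau_1,\tau_2)=(G1,G^21)$ and $\Gamma=D\tau\,(D\tau)^T$. These functions are real analytic in $R$. We show that $(\tau,\Gamma)$ under $\nu$ has the same distribution as $(\tau',\Gamma')$ under $\nu'$.

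For smooth convex $g$, the system

$$\Delta u_1=-1,\qquad\Delta u_2=-u_1,\qquad\Delta u_7+\lambda_1u_7\ge g(u_1,u_2)$$

is solvable exactly when $\int g(\tau)\,d\nu\le0$. Adding constants to $g$, we obtain

$$\int_R g(\tau)\,d\nu=\int_{R'}g(\tau')\,d\nu'.\tag{5.5}$$

Put $a_1=u_1^2$, $a_2=u_2^2$ and $a_3=(u_1+u_2)^2$. For $s>0$ let $w_i$ solve $sw_i-\Delta w_i=s\,a_i(\tau)$. By (5.5), the number

$$c=\int\sum_iw_i\,d\nu=\frac s{s+\lambda_1}\int\sum_ia_i(\tau)\,d\nu$$

is the same for both domains. For smooth convex $g$ on $\mathbb R^5$, consider the system

$$\begin{gathered}\Delta u_1=-1,\qquad\Delta u_2=-u_1,\qquad su_{2+i}-\Delta u_{2+i}\ge s\,a_i(u_1,u_2)\quad(i=1,2,3),\\ \Delta u_6+\lambda_1u_6\ge u_3+u_4+u_5-c,\qquad\Delta u_7+\lambda_1u_7\ge g(u_1,\dots,u_5).\end{gathered}$$

It defines a closed convex mapping with nonempty values. For a solution, the maximum principle gives $u_{2+i}\ge w_i$. By (5.4), the inequality for $u_6$ then forces $u_{2+i}=w_i$. So the system is solvable exactly when $\int g(\tau,w)\,d\nu\le0$.

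As before, this integral has the same value for both domains. Every smooth compactly supported function is a difference of smooth convex functions. Hence $(\tau,w)$ and $(\tau',w')$ have the same distribution for each $s$.

As $s\to\infty$, we have $s(w_i-a_i(\tau))\to\Delta(a_i(\tau))$ at each point of $R$. To see this, split $a_i(\tau)$ into a function $f\in C_c^\infty(R)$ and a bounded function vanishing near the point. The first part contributes $s(s-\Delta)^{-1}\Delta f\to\Delta f$. The contribution of the second is exponentially small in $\sqrt s$.

Thus $\big(\tau,(\Delta(a_i(\tau)))_{i\le3}\big)$ has the same distribution for both domains. Since $\Delta\tau_1=-1$ and $\Delta\tau_2=-\tau_1$, the entries of $\Gamma$ are fixed polynomials in these five quantities. This completes Step 1.

*Step 2: after a rigid motion, $\tau_1=\tau_1'$ on a nonempty open set.*

Suppose first that $\det\Gamma\not\equiv0$. Choose an open $V\subset R$ on which $\tau$ is a diffeomorphism. On the open set $V'=\{x'\in R':\tau'(x')\in\tau(V)\}$ define the analytic map $\sigma=(\tau|_V)^{-1}\circ\tau'$.

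The set $(\tau,\Gamma)(V)$ has positive probability. By Step 1, $\Gamma'=\Gamma\circ\sigma$ on a subset of $V'$ of positive measure, and hence on a whole component of $V'$. Since $D\tau'=(D\tau\circ\sigma)D\sigma$, the matrix $D\sigma$ is orthogonal on this component. So $\sigma$ is a rigid motion there, and $\tau_1'=\tau_1\circ\sigma$.

Suppose next that $\det\Gamma\equiv0$. By Step 1, also $\det\Gamma'\equiv0$. Near a point where $\nabla\tau_1\neq0$ we have $\tau_2=\theta(\tau_1)$ with $\theta$ analytic. Denoting derivatives by dots, we get

$$\ddot\theta(\tau_1)\,|\nabla\tau_1|^2=\dot\theta(\tau_1)-\tau_1.$$

This excludes $\ddot\theta\equiv0$. Thus $|\nabla\tau_1|^2=\rho(\tau_1)$ on a small disc $V$, with $\rho$ positive and analytic. The level curves of $\tau_1$ in $V$ are then parallel, and the curve $\{\tau_1=t\}$ has the constant curvature

$$|1+\dot\rho(t)/2|\big/\sqrt{\rho(t)}.\tag{5.6}$$

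They are therefore arcs of concentric circles or parallel segments. So $\tau_1$ is annihilated locally, and by analyticity throughout $R$, by the generator of a group of rotations or translations. An orbit starting in $R$ cannot reach $B$, since $\tau_1$ is constant and positive along it. As $R$ is bounded, the group consists of rotations. Thus $R$ is rotationally invariant and $\tau_1$ is radial.

The same argument applies to $R'$, and we make the centers coincide. By Step 1 and analyticity, $|\nabla\tau_1'|^2=\rho(\tau_1')$ on a nonempty open set where $\tau_1'\in\tau_1(V)$. By (5.6), corresponding level circles have equal radii. Hence $\tau_1=\tau_1'$ on that set.

*Step 3.* By analyticity, $\tau_1=\tau_1'$ on a component $O$ of $R\cap R'$. At a boundary point of $O$ one of these functions vanishes, and by continuity both do. Such a point belongs to neither $R$ nor $R'$. Thus $O$ is open and closed in both domains, and $R=O=R'$. □

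We end the section with three examples.

**Example 5.1.** Let $f_1,\dots,f_n$ be finite convex functions. By Corollary 5.1, the system $\Delta u_i\ge f_i(u)$ is solvable for all Dirichlet data if and only if

$$\inf_u\max_i\big(f_i(u)+\lambda_1u_i\big)=-\infty.$$

The system need not be cooperative, and the $f_i$ may grow arbitrarily fast.

**Example 5.2.** Consider the scalar inequality $\Delta u+\lambda_1u\ge f(u)$ with $f$ finite and convex. If $\inf f=-\infty$, then $\kappa=0$. If $f$ is bounded below and monotone, then $\kappa=1$, and (5.3) is the Landesman–Lazer type condition

$$\lambda_1\int\varphi_1U_\beta\,dx\ge(\inf f)\int\varphi_1\,dx.$$

If $f\to+\infty$ in both directions, which is the Ambrosetti–Prodi situation, then $\kappa=\infty$.

**Example 5.3.** Let $n=2$ and let the graph be given by $|v_2+\lambda_2u_2|\le v_1+\lambda_1u_1$. Then $W(\lambda_1)$ and $W(\lambda_2)$ are the two coordinate axes, and all other resonance spaces vanish. Thus $\lambda_2$ imposes conditions on $\beta$ even though $F+\lambda_2$ is surjective. This is why the term containing $q_1$ is needed in (2.1).

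## 6. The multidimensional problem with a second order elliptic operator

Let $R$ have $C^\infty$ boundary, and let

$$Lu=\sum_{i,j=1}^d\frac\partial{\partial x_i}\Big(a_{ij}\frac{\partial u}{\partial x_j}\Big)+\sum_{i=1}^db_i\frac{\partial u}{\partial x_i}+cu$$

be uniformly elliptic, with real coefficients in $C^\infty(\bar R)$. It acts componentwise in the problem

$$Lu(x)\in F(u(x)),\ x\in R,\qquad u=\beta\ \text{ on }B.\tag{$D_M$}$$

Let $\lambda_1$ be the principal Dirichlet eigenvalue of $-L$. Let $\varphi_1$ and $\psi_1$ be positive principal eigenfunctions of $-L$ and of its formal adjoint $-L^*$.

**Theorem 6.1.** *Let $F$ be convex. Problem $(D_M)$ has a classical solution for every continuous $\beta$ if and only if*

(i) *$\operatorname{dom}F=\operatorname{im}(F+\lambda_1)=\mathbb R^n$;*

(ii) *for every Dirichlet eigenvalue $\lambda\in\mathbb C$ of $-L$ and every nonzero $q\in\mathbb C^n$, the form $\sum_iq_i(v_i+\lambda u_i)$ is unbounded on $\operatorname{gph}F$.*

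**Proof.** Subtracting the same multiple of the identity from $L$ and $F$ changes neither the problem nor the conditions. So we may assume $c\le0$. The maximum principle then holds, $\lambda_1>0$, and $G=(-L)^{-1}$ is compact on $C(\bar R)$. By elliptic regularity and Hopf's lemma [9], $G$ maps $C(\bar R)$ into

$$V=\{\eta\in C(\bar R):|\eta|\le C\varphi_1\text{ for some }C\}.$$

Now $U_\beta$ denotes the solution of $LU=0$ with boundary values $\beta$.

*Necessity.* As in Corollary 5.1, $\operatorname{dom}F=\mathbb R^n$. Suppose that $\langle q,v+\lambda_1u\rangle\ge-C$ on the graph, with $q\ne0$. For a solution put $w=\langle q,u\rangle$. The maximum principle gives $w\le\langle q,U_\beta\rangle+G(C+\lambda_1w)$. Integrating against $\psi_1$, we find

$$\lambda_1\int\psi_1\langle q,U_\beta\rangle\,dx\ge-C\int\psi_1\,dx.$$

This fails for $\beta=-tq$ with large $t$. So (i) holds.

Suppose that (ii) fails for $\lambda$ and $q$. Let $\psi$ be an eigenfunction of $-L^*$ with eigenvalue $\lambda$. For a solution, $w=\sum q_iu_i$ satisfies $|Lw+\lambda w|\le C$. Hence

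$$\lambda\int\psi\sum_iq_i(U_\beta)_i\,dx=\int\psi\,(Lw+\lambda w)\,dx$$

is bounded independently of $\beta$. By linearity, $\int\psi U_\gamma\,dx=0$ for all scalar $\gamma$. Green's formula shows that the conormal derivative of $\psi$ vanishes on $B$. Since $\psi$ has zero Cauchy data, unique continuation [3] gives $\psi=0$, a contradiction.

*Sufficiency.* Let $\mu$ be bounded below on $\mathcal D$. Lemma 2.2 and (i) give $\mu[\varphi_1]=0$. For $\eta\in V$, applying that lemma to $C\varphi_1\pm\eta$ shows that the form (2.2) is bounded on the graph. As $\operatorname{dom}F=\mathbb R^n$, the equality $\mu[G\eta]=0$ implies $\mu[\eta]=0$.

Thus $\Lambda:\mu[G\eta]\mapsto\mu[\eta]$ is a well-defined linear map of $\mu[GV]$ onto $E=\mu[V]\subset\mathbb R^n$. Since $GV\subset V$, comparing dimensions gives $\mu[GV]=E$. For each $y\in E$, the form $\langle\Lambda y,u\rangle+\langle y,v\rangle$ is bounded on the graph.

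Assume $E\ne\{0\}$. Complexify all spaces and let $\lambda$ be an eigenvalue of $\Lambda$. By (ii), it is not an eigenvalue of $-L$. So $I-\lambda G$ is invertible on $C(\bar R)$. It maps $V$ onto $V$, because $G$ takes values in $V$. Consequently

$$E=\mu[(I-\lambda G)V]=(\Lambda-\lambda)E,$$

which is impossible for an eigenvalue of $\Lambda$.

Hence $E=\{0\}$. Since $V$ contains all continuous functions with compact support in $R$, the measure $\mu$ vanishes in $R$. It also vanishes on $B$, because the proof of Lemma 5.2 applies unchanged. By separation, $\overline{\mathcal D}=X$.

Lemma 2.3(a) now gives, for every $\beta$, a pair with $u+Gv=U_\beta$ and $v-Au$ smooth. By interior regularity, $u$ is a classical solution of $(D_M)$. □
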